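\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[a4paper,margin=1.2in]{geometry}

\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cN{\mathcal{N}}
\def\cT{\mathsf{T}}
\def\bbP{\mathbb{P}}
\def\bbE{\mathbb{E}}
\def\cost{\mathrm{Cost}}
\def\dist{\mathrm{dist}}
\def\pmin{\pi_{\min}}
\def\cpi{\check{\pi}}
\def\eps{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}

\title{Worst-case Burn-in of Informed Importance Tempering\\ and Its Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Informed importance tempering (IIT) has a large spectral gap when every model other than the mode has a neighbor that is $R$ times more probable, for large $R$. In variable selection, this unimodal condition is deduced from a consistency property: the better neighbor is also closer to the mode. We show that the two conditions lead to different computational complexities. We consider models with at most $s$ of $p$ variables, add-delete-swap neighborhoods and $R\ge 4sp$, and we count the posterior evaluations that an arbitrary algorithm needs in the worst case to find the mode, a task equivalent here to sampling. Suppose posterior ratios are at most $R^L$, where $p^\eps\le s\le p^{1-\eps}$ and $10s\le L\le p^{1/\eps}$. Under unimodality the optimal cost has order $spL$, and square-root IIT attains it if $R\ge(sp)^4$. Under consistency, IIT still needs order $spL$ evaluations for every weighting function, whereas the optimal cost is $s^2(p+L)$ up to logarithmic factors, which a simple adaptive search achieves. With no bound on posterior ratios, the two optimal costs are $(p/s)^{(1/2+o(1))s}$ and $\{\log(p/s)\}^{(1/2+o(1))s}$, provided that $p/s\to\infty$ and $s\log\log(p/s)\gg\log p$.
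\end{abstract}

\section{Introduction}\label{sec:intro}

Informed Markov chain Monte Carlo (MCMC) methods evaluate the posterior distribution $\pi$ on a whole neighborhood of the current state before choosing a move \citep{zanella2019,zanella2020}. \citet{zhousmith} proposed a rejection-free family of such methods, informed importance tempering (IIT). They proved that its spectral gap can be very large if $\pi$ is sharply unimodal, meaning that every state except the mode has a neighbor that is $R$ times more probable, with $R$ larger than the neighborhood size. A spectral gap describes the sampler in equilibrium. The general bounds on the time needed to reach equilibrium carry an additional factor $\log(1/\pmin)$, where $\pmin$ is the smallest posterior probability \citep{zhousmith,chang2024}, and in regression this factor can grow linearly with the sample size. One may hope to remove it. As Zhou and Smith point out, in variable selection the better neighbor can be chosen closer to the mode, so a short uphill path leads from every model to the mode. They interpret unimodality as an expression of this consistency property, although their proofs do not use the property itself.

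In this article, we determine what each of the two conditions is worth to an arbitrary algorithm that evaluates $\pi$ up to a constant. We work with models that contain at most $s$ of $p$ variables, take $R\ge4sp$, and let $L$ bound the height of the target, which is essentially $\log(1/\pmin)/\log R$. We first let $s$ and $L$ grow polynomially in $p$, with $s\le p^{1-\eps}$ and $L\ge10s$. Under unimodality alone, IIT cannot be improved: every algorithm needs order $spL$ evaluations, and the square-root scheme matches this bound when $R\ge(sp)^4$. Next, we impose consistency. This does not help IIT, whatever weighting function is used, nor informed Metropolis--Hastings (MH) algorithms, and random walk MH still needs order $spL/\log^2p$ iterations. Yet the optimal cost falls to $s^2(p+L)$ up to logarithmic factors, so the dimension and the height enter additively. This rate is achieved by proposing each variable more often after it has been useful. Finally, we ask whether consistency lets any algorithm dispense with $L$. For $s=o(p)$, this can be done with polynomially many evaluations if and only if $s=O(\log p/\log\log p)$. Above that threshold the optimal cost is $\{\log(p/s)\}^{(1/2+o(1))s}$, against $(p/s)^{(1/2+o(1))s}$ under unimodality. All these are worst-case results over classes of targets, and a particular likelihood may be easier.

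Section~\ref{sec:setup} describes the two conditions, the algorithms and our measure of cost. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:disc} relates them to earlier work and discusses their scope. The supplement contains the proofs.

\section{Burn-in for Sparse Model Selection}\label{sec:setup}

\subsection{Notation and Problem Setup}\label{sec:notation}

Let $1\le s\le p/2$ and $[p]=\{1,\dots,p\}$. We identify a model with its set of variables, so the state space is $\cX=\{x\subseteq[p]\colon |x|\le s\}$. A model is \emph{saturated} if $|x|=s$. The neighborhood $\cN(x)$ consists of the models in $\cX$ obtained from $x$ by adding one variable, deleting one variable, or swapping one variable for another. We have $|\cN(x)|\le sp$ for all $x$, and $|\cN(x)|\ge s(p-s)$ if $|x|\ge s-1$. The target $\pi$ is a positive probability distribution on $\cX$, accessible through an un-normalized version $\cpi$. We write $\triangle$ for the symmetric difference, and we fix a number $R\ge4sp$ throughout.

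\begin{assumption}[Unimodality]\label{A1}
There is a state $x^*$ such that every $x\ne x^*$ has a neighbor $\cT(x)\in\cN(x)$ with $\pi(\cT(x))\ge R\,\pi(x)$.
\end{assumption}

\begin{assumption}[Consistency]\label{A2}
Assumption~\ref{A1} holds, and $\cT$ can be chosen so that $|\cT(x)\triangle x^*|<|x\triangle x^*|$ for every $x\neq x^*$.
\end{assumption}

Assumption~\ref{A1} is Assumption~1 of \citet{zhousmith} on this space, with $p^\alpha=sp$ and $p^\nu=R$ in their notation. For a positive integer $L$, we say that $\pi$ has \emph{height} at most $L$ if $\pi(x^*)\le R^L\pmin$.

\begin{example}\label{ex:var}
Consider linear regression with a $g$-prior and a sparsity prior, and let $x^*$ be the set of influential variables. Under the high-dimensional conditions of \citet{yang2016}, with high probability each of the following moves increases $\pi$ by a polynomial factor.
\begin{enumerate}[(a)]
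\item If $x\supsetneq x^*$, the deletion of any variable in $x\setminus x^*$.
\item If $x\not\supseteq x^*$ and $|x|<s$, the addition of some variable in $x^*\setminus x$.
\item If $x\not\supseteq x^*$ and $|x|=s$, the swap of some variable in $x\setminus x^*$ for one in $x^*\setminus x$.
\end{enumerate}
The factor can be made any fixed power of $p$ by adjusting the constants in those conditions; see Condition~1 of \citet{zhou2022} and the discussion following it. Hence Assumption~\ref{A2} holds. The height is at most of the order of the sample size.
\end{example}

\subsection{Algorithms}\label{sec:alg}

A \emph{scan} at $x$ is the evaluation of $\cpi$ on $\{x\}\cup\cN(x)$. Given a weighting function $h\colon(0,\infty)\to(0,\infty)$, one iteration of IIT performs a scan at the current state $x$ and moves to $y\in\cN(x)$ with probability
\[
K_h(x,y)=\frac{h(\pi(y)/\pi(x))}{Z_h(x)},\qquad Z_h(x)=\sum_{y'\in\cN(x)}h\left(\frac{\pi(y')}{\pi(x)}\right).
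\]
The visited states are then given importance weights, which do not affect the trajectory. The square-root scheme recommended by \citet{zhousmith} uses $h(u)=\sqrt u$. Informed MH algorithms also proceed by scans. Random walk MH (RWMH) evaluates a single uniformly chosen neighbor in each iteration.

We compare these samplers with the following search, which remembers the variables that have been useful.

\begin{alg}[Reinforced search]\label{alg:urn}
Start at any $x\in\cX$ with weights $w_1=\dots=w_p=1$. In each iteration,
\begin{enumerate}[(i)]
\item draw $j\in[p]$ with probability proportional to $w_j$;
\item evaluate $\cpi$ on $\cN_j(x)=\{y\in\cN(x)\colon y\subseteq x\cup\{j\}\}$, and let $y$ be a maximizer;
\item if $\cpi(y)\ge R\,\cpi(x)$, move to $y$ and increase $w_j$ by one.
\end{enumerate}
\end{alg}

An iteration of Algorithm~\ref{alg:urn} costs at most $2s$ evaluations.

\subsection{Measuring the Cost of Burn-in}\label{sec:cost}

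By an \emph{algorithm} we mean any randomized procedure that evaluates $\cpi$ at adaptively chosen states and outputs a state. It may know $p,s,R$ and $L$, need not move locally, and has unlimited memory. A \emph{round} is a batch of evaluations chosen before any of their values is seen. The algorithm \emph{finds the mode} of a class of targets if, for every target in the class and every normalization $\cpi$, it outputs $x^*$ with probability at least $1/2$.

\begin{definition}\label{def:cost}
For $i=1,2$, let $\cost_i(L)$ be the smallest $M$ such that an algorithm with at most $M$ evaluations finds the mode of the targets that satisfy Assumption~$i$ and have height at most $L$. We write $\cost_i(\infty)$ when the height is unrestricted.
\end{definition}

The next lemma explains why this is the relevant quantity for sampling.

\begin{lemma}\label{lm:sample}
Under Assumption~\ref{A1}, we have $\pi(x^*)\ge3/4$. Once $x^*$ and $\cpi(x^*)$ are known, independent exact samples from $\pi$ can be drawn at an expected cost of at most $4/3$ evaluations each.
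\end{lemma}

\begin{remark}\label{rmk:equiv}
Any sampler whose output is within total variation distance $1/4$ of $\pi$ therefore finds the mode. Conversely, if we run a mode-finding algorithm $k$ times, keep the best output and apply Lemma~\ref{lm:sample}, we obtain a sample within distance $2^{-k}$. Under Assumption~\ref{A1}, the whole difficulty of sampling lies in the burn-in.
\end{remark}

\section{Complexity Bounds}\label{sec:main}

In Sections~\ref{sec:uni} and~\ref{sec:cons}, we fix $\eps\in(0,1/2)$ and consider the polynomial regime
\begin{equation}\label{eq:poly}
p^{\eps}\le s\le p^{1-\eps},\qquad 10s\le L\le p^{1/\eps},
\end{equation}
with $p$ sufficiently large. The letters $c$ and $C$ denote positive constants. Unless stated otherwise, they and the threshold for $p$ depend only on $\eps$. None of our constants depends on $R$.

\subsection{Results for Unimodal Targets}\label{sec:uni}

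Our first result is a benchmark. It shows that, for large $R$, no algorithm improves on the worst-case burn-in of square-root IIT under the assumption for which IIT was originally analyzed.

\begin{theorem}\label{th:uni}
Under~\eqref{eq:poly},
\[
c\,spL\le\cost_1(L)\le spL+1.
\]
Further, if Assumption~\ref{A1} holds with $R\ge(sp)^4$ and the height is at most $L$, then square-root IIT, started anywhere, visits $x^*$ within $2L+1$ iterations with probability at least $1-1/(sp)$.
\end{theorem}

The lower bound uses the classical device of hiding the mode at the end of a long random path \citep{aldous1983}. A counting argument shows that each step of the path costs, on average, a constant fraction of a scan.

\subsection{Results for Consistent Targets}\label{sec:cons}

Under Assumption~\ref{A2}, an uphill path of length at most $2s$ joins every state to the mode. Nevertheless, the standard samplers need not find such a path.

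\begin{theorem}\label{th:samplers}
Suppose~\eqref{eq:poly} holds, and consider the targets that satisfy Assumption~\ref{A2} and have height at most $L$.
\begin{enumerate}[(i)]
\item Fix $b>0$. An algorithm that finds the mode with at most $p^b$ evaluations needs at least $cL$ rounds. Here $c$ and the threshold for $p$ may also depend on $b$.
\item An algorithm that finds the mode and evaluates $\cpi$ only by scans needs at least $c\,spL$ evaluations. This includes IIT with any weighting function, even one that is changed adaptively.
\item For every initial state, there is a target on which RWMH, with probability greater than $1/2$, does not visit $x^*$ within $c\,spL/\log^2p$ iterations.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:gap}
Greedy ascent needs at most $L$ rounds, so part (i) is sharp. In regime~\eqref{eq:poly}, the linear dependence on $\log(1/\pmin)$ thus survives both consistency and any polynomial amount of parallel computing. This cost is invisible to the spectral gap. For $R\ge(sp)^2$, Theorem~1 of \citet{zhousmith} gives square-root IIT a gap of at least $R/(64sp)$ on all these targets. The gap tends to infinity with $R$, while the bounds of Theorem~\ref{th:samplers} do not change.
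\end{remark}

The number of rounds cannot be reduced, but the total work can.

\begin{theorem}\label{th:cons}
Suppose Assumption~\ref{A2} holds and the height is at most $L$. From any initial state, Algorithm~\ref{alg:urn} reaches $x^*$ after at most $s(p+L)(1+\log L)$ iterations in expectation, and it stays there. Further, under~\eqref{eq:poly},
\[
c\,s^2\left(\frac{p}{\log p}+L\right)\le\cost_2(L)\le C\,s^2(p+L)\log p.
\]
\end{theorem}

By Theorems~\ref{th:samplers} and~\ref{th:cons}, the worst-case cost of every IIT scheme on consistent targets exceeds the optimum by a factor of order at least $\min\{p,L\}/(s\log p)$. When $L\le p$, the optimal cost is $s^2p$ up to logarithmic factors, whatever the height. This is the cost of $s$ scans of saturated models.

To see where the saving comes from, suppose that no deletion improves the current model. Then the set of variables that can profitably be brought in must meet $x^*$. If this set is large, one of its members is found quickly. If it is small, a success is likely to involve a true variable, and reinforcement makes that variable easier to find later. The same dichotomy is the obstacle to a lower bound, since a hard target has to offer a correct move at every state without revealing $x^*$. We group the variables into classes, each containing a few true variables, and hide a path in the vector of class counts. Each step of the path asks for an arbitrary variable from one class. It can therefore always be taken toward $x^*$, although it carries no information about $x^*$.

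\begin{remark}\label{rmk:abc}
Every target constructed for a lower bound under Assumption~\ref{A2}, here and in the next subsection, has properties (a)--(c) of Example~\ref{ex:var} with factor $R$. The lower bounds therefore also hold for that narrower class.
\end{remark}

\subsection{Results for Targets of Unbounded Height}\label{sec:free}

We now ask for guarantees that do not involve $\pmin$. Enumerating $\cX$ takes roughly $(p/s)^{s}$ evaluations. Unimodality reduces this number to its square root, and consistency further replaces $p/s$ by its logarithm.

\begin{theorem}\label{th:free}
Let $r=\lceil\log(ep/s)\rceil$. There is a universal constant $C$ such that
\begin{equation}\label{eq:free}
\cost_2(\infty)\le C\,s^2p\,r\,(e^3r)^{s/2}.
\end{equation}
If $p/s\to\infty$ and $s\log\log(p/s)/\log p\to\infty$, then
\[
\cost_1(\infty)=(p/s)^{(1/2+o(1))s},\qquad
\cost_2(\infty)=\{\log(p/s)\}^{(1/2+o(1))s}.
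\]
Consequently, for $s=o(p)$, $\cost_2(\infty)$ is bounded by a polynomial in $p$ if and only if $s=O(\log p/\log\log p)$.
\end{theorem}

The bound~\eqref{eq:free} is attained by eliminating candidates for the mode. Say that $x$ \emph{refutes} $z\in\cX$ if there is no $y\in\cN(x)$ with $\pi(y)>\pi(x)$ and $|y\triangle z|<|x\triangle z|$. A scan at $x$ determines which states it refutes. Under Assumption~\ref{A2}, no $x\ne x^*$ refutes $x^*$.

\begin{alg}[Pooled elimination]\label{alg:pool}
Start with $V=\cX$. In each iteration,
\begin{enumerate}[(i)]
\item draw $z_1,\dots,z_r$ independently and uniformly from $V$, and let $\cY$ be the set of models contained in $z_1\cup\dots\cup z_r$;
\item evaluate $\lceil|\cY|^{1/2}\rceil$ independent uniform members of $\cY$, and run greedy ascent within $\cY$ from the best of them until it stops at some $x$;
\item scan at $x$, and return $x$ if it has no better neighbor; otherwise, remove from $V$ all states that $x$ refutes.
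\end{enumerate}
\end{alg}

The state found in step (ii) refutes all $r$ sampled candidates. Since $r\ge s^{-1}\log|\cX|$, a union bound shows that it is likely to refute a fraction $e^{-s}/2$ of $V$. In effect, the $p$ variables are replaced by $rs$ variables.

The matching lower bound needs more than class counts, which take too few values to support a sufficiently long path. Our target instead records its progress in random subsets of the selected variables, which we call keys. Any sufficiently many variables from a class contain the next key, so the target can again accept arbitrary variables from that class. However, a model chosen without knowledge of the keys is very unlikely to contain keys from nearly all classes at once.

\section{Discussion}\label{sec:disc}

\subsection{Other Related Works}\label{sec:related}

Upper bounds on the mixing time under conditions of the type studied here were obtained by \citet{yang2016} for RWMH, and by \citet{zhou2022} and \citet{chang2024} for informed MH algorithms. The drift argument in Theorem~\ref{th:uni} is in the spirit of the last paper. \citet{li2023} developed variants of IIT that evaluate only part of each neighborhood. These are subject to Theorem~\ref{th:samplers}(i) and the lower bound in Theorem~\ref{th:cons}.

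The closest lower bounds come from the theory of local search. Hidden random paths, the exponent $1/2$ and the method in step (ii) of Algorithm~\ref{alg:pool} are due to \citet{aldous1983}; sharper bounds were given by \citet{aaronson2006} and \citet{zhang2009}. \citet{droste2006} proved a bound nearly linear in the number of values of a unimodal function on the hypercube. Rounds were studied by \citet{branzei2021} and \citet{branzei2026}, and the technique of revealing a hard instance one layer per round goes back at least to \citet{nemirovski1994}. Our bounds for Assumption~\ref{A1} adapt these methods. The hidden paths in that literature move away from the optimum as well as toward it, so they say nothing about Assumption~\ref{A2}. We know of no earlier determination of the query complexity under consistency. The level structure in the proof of Theorem~\ref{th:free}, where each level rewards a different set of variables, borrows from the hard monotone functions of \citet{lengler2018}, which were designed against particular evolutionary algorithms.

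Learning which variables to propose is an established idea \citep{griffin2021}. The AdaSub method of \citet{staerk2021}, which reinforces the variables selected in random subproblems, is the closest to Algorithm~\ref{alg:urn}; its convergence was proved under a different condition, the ordered importance property. Both of our algorithms are inspired by the reweighting and subsampling of \citet{clarkson1995}. The potential used to analyze Algorithm~\ref{alg:urn} is a form of the importance weighting used for adversarial bandits \citep{auer2002}.

\subsection{Implications for Using IIT}\label{sec:practice}

\citet{zhousmith} emphasize the choice of the weighting function. For worst-case burn-in on consistent targets, no choice brings the cost below order $spL$, and a further gain requires giving up full scans. This suggests using a cheap adaptive search to initialize IIT when evaluations are performed serially. If a scan can be run in parallel, the number of rounds matters more, and square-root IIT already has the optimal order when $R\ge(sp)^4$.

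We do not claim that our hard targets are posteriors of regression models. The lower bounds show what can be deduced from unimodality or from properties (a)--(c), so a better guarantee must use more about the likelihood. Algorithm~\ref{alg:urn} needs a valid value of $R$, and we prove nothing about it for multimodal targets. Algorithm~\ref{alg:pool} is economical only in evaluations, since it maintains the set $V$ explicitly.

\subsection{Concluding Remarks}

Consistency is usually treated as a step in verifying unimodality. Our results show that it is also a computational resource, which scan-based samplers leave unused in the worst case. Two questions remain open: the exact logarithmic factors in Theorem~\ref{th:cons}, and whether the bound~\eqref{eq:free} can be achieved in running time as well as in evaluations.

\clearpage
\appendix

\begin{center}
{\LARGE Supplementary Material}
\end{center}

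Supplements~\ref{supp:walk} and~\ref{supp:plant} develop two tools for lower bounds, and Supplement~\ref{supp:proofs} proves the results of the main text in order.

The following conventions apply to all lower bounds. We draw the target at random and bound the average probability of success. By conditioning on the algorithm's own randomness, we may take it to be deterministic. We require it to evaluate its output, which costs one more evaluation and one more round. We also stop it when its budget is exhausted, whatever answers it has received, so that it can be run on functions that violate our assumptions.

\section{A Generic Bound for Hidden Walks}\label{supp:walk}

Let $n,d,J,N$ be positive integers with $J<\min\{d,n-d\}$. Define
\[
D=(d-J)(n-d-J),\qquad \delta=(J^2/D)^J,
\]
and assume $D\ge4J^2$. The \emph{hidden walk} $u_0,\dots,u_N$ is a random sequence of $d$-subsets of $[n]$ with $u_0=[d]$. Step $t$ removes an element of $u_{t-1}$ and inserts an element of its complement. The pair is chosen uniformly among those in which neither element was moved in the preceding $J-1$ steps.

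Any $J$ consecutive steps move distinct elements. Hence every step has at least $D$ choices, and for $j\le J$ there are at most $(j!)^2$ ways to pass from a given $u_t$ to a given $u_{t+j}$. Conditioning on the walk up to time $t'-J$ gives, for every $v$,
\begin{equation}\label{eq:far}
\bbP(u_{t'}=v\mid u_0,\dots,u_t)\le (J!)^2D^{-J}\le\delta,\qquad t'\ge t+J.
\end{equation}
Let $\iota_t(v)=\max\{i\le t\colon u_i=v\}$, with $\max\emptyset=-1$, and write $\iota=\iota_N$. Note that $\iota(v)=\iota_t(v)$ whenever $\iota(v)\le t$.

\begin{lemma}\label{lm:walk}
Consider an algorithm that makes at most $M$ queries to $\iota$. The probability that it queries $u_N$ is at most
\begin{enumerate}[(i)]
\item $MN\delta$, if it uses fewer than $N/J$ rounds;
\item $MN^2\delta+(\sqrt e/2)^N$, if $M\le DN/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider a modified run in which round $j$ is answered by $\iota_{jJ}$. The queries in round $j$ of this run are determined by $u_0,\dots,u_{(j-1)J}$. By~\eqref{eq:far}, each of them belongs to $\{u_t\colon t>jJ\}$ with conditional probability at most $N\delta$. With probability at least $1-MN\delta$, this happens for no query. In that case the modified run is the true run, and it does not query $u_N$, because $jJ<N$ in every round.

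(ii) Let the queries be made one at a time. Define the \emph{frontier} as the maximum of zero and all answers received so far. A query made while the frontier is $t<N$ is also made in the run against $\iota_t$, and that run depends only on $u_0,\dots,u_t$. Take a union bound over $t$, over the queries of that run, and over $t'$ in~\eqref{eq:far}. It follows that, except with probability $MN^2\delta$, no query advances the frontier by more than $J$.

We now count the walks on which the frontier reaches $N$ by increments $\Delta_1,\dots,\Delta_m\in[J]$. Such a walk is determined by the positions of the $m$ advancing queries, the increments, and one of at most $(\Delta_i!)^2$ orderings for each $i$. Indeed, from these data we can replay the algorithm. Suppose the frontier is $t$ and $u_0,\dots,u_t$ have been recovered. A non-advancing query is answered by $\iota_t$. The $i$-th advancing query is itself the set $u_{t+\Delta_i}$, and the ordering supplies the intermediate sets.

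Each walk has probability at most $D^{-N}$. For $\Delta\le J$, we have
\[
(\Delta!)^2D^{-\Delta}\le J^{2(\Delta-1)}D^{-\Delta}\le 4^{1-\Delta}/D.
\]
Since $\sum_i\Delta_i=N$, the total probability of the walks being counted is at most
\[
2^{-N}\sum_{m=0}^M\binom Mm\Bigg(\sum_{\Delta\ge1}\frac{2^\Delta\,4^{1-\Delta}}{D}\Bigg)^{m}
=2^{-N}\left(1+\frac4D\right)^M\le2^{-N}e^{N/2}.\qedhere
\]
\end{proof}

\section{A Generic Construction of Consistent Targets}\label{supp:plant}

Fix $z\in\cX$. A \emph{correcting move} from $x\not\supseteq z$ adds a variable in $z\setminus x$ and, if $x$ is saturated, also removes a variable in $x\setminus z$. Such a move always exists, and it decreases $|x\triangle z|$. We call $F\subseteq\cX$ a \emph{funnel} if it contains every model $x\supseteq z$, and each of its other members has a correcting move that stays in $F$.

\begin{lemma}\label{lm:plant}
Let $F$ be a funnel, and let $f$ map the saturated models to $\{0,1,\dots,G\}$. Set $f(x)=|x|-s$ for unsaturated $x$. Suppose that every saturated $x\notin F$ has a correcting move that increases $f$. Define
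\[
g(x)=\begin{cases}G+2s+1-|x\triangle z|,& x\in F,\\ f(x),&x\notin F.\end{cases}
\]
Then $\cpi=R^{g}$ satisfies Assumption~\ref{A2} with $x^*=z$ and has height at most $G+3s+1$. It also has properties (a)--(c) of Example~\ref{ex:var} with factor $R$.
\end{lemma}

\begin{proof}
The function $g$ is integer-valued and lies between $-s$ and $G+2s+1$, which gives the height. If $x\supsetneq z$, deleting a variable in $x\setminus z$ stays in $F$ and increases $g$. Every $x\in F$ with $x\not\supseteq z$ has a correcting move in $F$, and this move increases $g$. Every $x\notin F$ has a correcting move that increases $f$: this is assumed for saturated $x$, and any correcting move will do for unsaturated $x$. Since $g>G\ge f$ on $F$, that move also increases $g$.
\end{proof}

We call $R^f$ the \emph{decoy}. The runs of an algorithm on $R^g$ and on the decoy coincide until it first evaluates a state in $F$. Since $z\in F$,
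\begin{equation}\label{eq:decoy}
\bbP(\text{the run on $R^g$ evaluates $z$})\le\bbP(\text{the run on the decoy evaluates a state in $F$}).
\end{equation}

\section{Proofs}\label{supp:proofs}

\subsection{Proof of Lemma~\ref{lm:sample}}

\begin{proof}
Let $\dist(x)$ be the distance from $x$ to $x^*$ in the neighborhood graph. Iterating $\cT$ from $x$ reaches $x^*$ after at least $\dist(x)$ steps, so $\pi(x)\le R^{-\dist(x)}\pi(x^*)$. Further,
\[
\sum_{x\in\cX}R^{-\dist(x)}\le\sum_{j\ge0}(sp/R)^j\le4/3.
\]
This gives $\pi(x^*)\ge3/4$. To sample, propose $x$ with probability proportional to $R^{-\dist(x)}$, and accept it with probability $R^{\dist(x)}\cpi(x)/\cpi(x^*)$. Each attempt succeeds with probability at least $3/4$, because a proposal of $x^*$ is always accepted.
\end{proof}

\subsection{Proof of Theorem~\ref{th:uni}}\label{supp:uni}

\begin{proof}
Each move of greedy ascent multiplies $\pi$ by at least $R$, so at most $L$ moves are needed. Hence $\cost_1(L)\le spL+1$.

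For square-root IIT, let $W(x)=\{\pi(x^*)/\pi(x)\}^{1/2}\in[1,R^{L/2}]$. If $x\ne x^*$, then $Z_h(x)\ge\sqrt R$. For $R\ge(sp)^4$, it follows that
\[
\sum_yK_h(x,y)W(y)=\frac{|\cN(x)|}{Z_h(x)}\,W(x)\le R^{-1/4}\,W(x).
\]
The probability of avoiding $x^*$ for $t$ iterations is therefore at most $R^{L/2-t/4}$. For $t=2L+1$, this is at most $1/(sp)$.

For the lower bound, take a hidden walk with $n=p$ and $d=s$, and let $\cpi=R^g$, where
\begin{equation}\label{eq:path}
g(x)=\begin{cases}2s+\iota(x),& x\in\{u_0,\dots,u_N\},\\ 2s-|x\triangle u_0|,&\text{otherwise.}\end{cases}
\end{equation}
A state off the walk is improved by any move toward $u_0$. A state on the walk with $\iota(x)=t<N$ is improved by moving to $u_{t+1}$. Thus Assumption~\ref{A1} holds with $x^*=u_N$, and the height is at most $2s+N$. Each evaluation can be answered with at most one query to $\iota$.

Choose $N=L-2s$ and $J=\lfloor s/2\rfloor$. Under~\eqref{eq:poly}, we have $D\ge sp/4$ and $\delta\le(s/p)^J$, so $\delta$ is smaller than any power of $1/p$. By Lemma~\ref{lm:walk}(ii), an algorithm with at most $DN/8$ evaluations succeeds with probability $o(1)$.
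\end{proof}

\subsection{Proof of Theorem~\ref{th:samplers}}\label{supp:samplers}

\begin{proof}
Let $M$ be the budget of evaluations. In all three parts we may assume $M\le p^b$ for a constant $b\ge2+1/\eps$, since $spL\le p^{2+1/\eps}$.

\medskip\noindent\textit{Step 1: The target.}
Let $k=O(\log p)$ and $m\ge2k$ be positive integers to be chosen below. Set
\[
n=\lfloor s/(k+1/2)\rfloor,\qquad d=s-nk,
\]
so that $n/2\le d\le n/2+k+1$. Let $S_1,\dots,S_n$ be disjoint classes of $m$ variables each, and let $S_0$ consist of the remaining variables. Form $z$ by choosing $k$ variables uniformly from each of $S_1,\dots,S_n$. Independently, draw a hidden walk on the $d$-subsets of $[n]$, with
\[
N=L-4s-1\ge L/2,\qquad J=\lceil(b+2/\eps+1)/\eps\rceil.
\]
Then $D$ has order $s^2/k^2$, so $D\ge p^\eps$ for large $p$, and $MN^2\delta=O(1/p)$.

For a $d$-subset $u$ of $[n]$, define the quotas $\kappa_0(u)=0$, $\kappa_a(u)=k+1$ for $a\in u$, and $\kappa_a(u)=k$ for $a\in[n]\setminus u$. They sum to $s$. A saturated model $x$ has \emph{type} $u$ if $|x\cap S_a|=\kappa_a(u)$ for all $a$. For saturated $x$, define
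\[
f(x)=\begin{cases}s+\iota(u),&\text{if $x$ has type $u\in\{u_0,\dots,u_N\}$},\\[2pt] \sum_{a=1}^n\min\{|x\cap S_a|,\kappa_a(u_0)\},&\text{otherwise.}\end{cases}
\]
In the second case $f(x)\le s-1$. Let $F=F_1\cup F_2$, where
\[
F_1=\{x\in\cX\colon x\cap S_a=z\cap S_a\text{ for some }a\in[n]\}
\]
and $F_2$ is the set of models of type $u_N$.

\medskip\noindent\textit{Step 2: Consistency.}
We use the following observation. If $x\notin F_1$ and $a\in[n]$, then $S_a$ meets $x\setminus z$ whenever $|x\cap S_a|\ge k$, and $S_a$ meets $z\setminus x$ whenever $|x\cap S_a|\le k$.

A model containing $z$ has at most $d<n$ other variables, so it lies in $F_1$. Correcting moves do not leave $F_1$. A model in $F_2\setminus F_1$ has exactly $k$ variables in some class, so it has a correcting move within that class, and this move preserves its type. Hence $F$ is a funnel.

Now let $x\notin F$ be saturated. Suppose first that $x$ has type $u$ with $\iota(u)=t\in\{0,\dots,N-1\}$. Passing to type $u_{t+1}$ means removing a variable from a class with $k+1$ selected variables and adding one from a class with $k$. By the observation, a correcting move does this, and it increases $f$.

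Otherwise, some class exceeds its quota $\kappa_a(u_0)$ and another falls short. The first meets $x\setminus z$, by the observation or because $S_0\cap z=\emptyset$. The second is not $S_0$ and has at most $k$ selected variables, so it meets $z\setminus x$. The corresponding correcting move increases $f$. Lemma~\ref{lm:plant}, with $G=s+N$, now gives a consistent target of height at most $L$.

\medskip\noindent\textit{Step 3: Reduction to the walk.}
The decoy is independent of $z$. The run on the decoy therefore meets $F_1$ with probability at most
\begin{equation}\label{eq:F1}
Mn\binom mk^{-1}\le p^{b+1}(k/m)^k.
\end{equation}
Evaluating the decoy at $x$ takes one query to $\iota$ if $x$ has a type, and no query otherwise. The run meets $F_2$ exactly when $u_N$ is queried. By~\eqref{eq:decoy}, it remains to make~\eqref{eq:F1} small and apply Lemma~\ref{lm:walk}.

\medskip\noindent\textit{Step 4: Parts (i) and (ii).}
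Choose $k=\lceil(b+2)/\eps\rceil$ and $m=\lfloor p/n\rfloor$. Then $k/m\le2s/p\le2p^{-\eps}$, so~\eqref{eq:F1} is $O(1/p)$. By Lemma~\ref{lm:walk}(i), an algorithm that queries $\iota$ in fewer than $N/J$ rounds succeeds with probability $o(1)$. This proves part (i).

A scan at $x$ involves $\iota$ only if $|x|\ge s-1$. It is then one round of queries, and it costs at least $s(p-s)\ge sp/2$ evaluations. This proves part (ii).

For this choice of $k$, $D$ has order $s^2$. Lemma~\ref{lm:walk}(ii) therefore also gives
\begin{equation}\label{eq:s2L}
\cost_2(L)\ge c\,s^2L,
\end{equation}
which we use in the next subsection.

\medskip\noindent\textit{Step 5: Part (iii).}
Choose $k=\lceil(b+2)\log_2p\rceil$ and $m=2k$, so that~\eqref{eq:F1} is at most $1/p$. At most $2s$ variables lie outside $S_0$. A proposal of RWMH can have a type only if it brings in one of these variables, which has conditional probability at most $2s/(p-s)\le4s/p$.

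In $t=\lfloor DNp/(200s)\rfloor$ iterations on the decoy, the expected number of queries to $\iota$ is thus at most $1+DN/50$. By Markov's inequality, the number exceeds $DN/8$ with probability at most $0.16+o(1)$. By Lemma~\ref{lm:walk}(ii), the first $\lfloor DN/8\rfloor$ queries include $u_N$ with probability $o(1)$. Hence RWMH visits $z$ within $t$ iterations with probability at most $0.16+o(1)$. Since $D$ has order $s^2/\log^2p$, the number $t$ has order $spL/\log^2p$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cons}}\label{supp:cons}

We need the following form of the Lov\'asz local lemma, whose last assertion is due to \citet{haeupler2011}.

\begin{lemma}\label{lm:lll}
Consider finitely many bad events, each determined by a subset of a finite family of independent random variables. Suppose that, for some $\gamma\in(0,1)$, each bad event shares variables with at most $\Delta$ others and has probability at most $\gamma(1-\gamma)^\Delta$. Then the event $A$ that no bad event occurs has positive probability. If an event $E$ is determined by variables on which at most $\Delta'$ bad events depend, then $\bbP(E\mid A)\le(1-\gamma)^{-\Delta'}\,\bbP(E)$.
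\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
\textit{Step 1: The upper bound.}
Algorithm~\ref{alg:urn} makes at most $L$ moves and never leaves $x^*$. At all times, therefore, $\sum_jw_j\le p+L$ and $w_j\le L+1$. Fix a set $H\supseteq x^*$ of $s$ variables, and define
\[
\Phi=\sum_{j\in H}\ \sum_{i=1}^{w_j-1}\frac1i.
\]
This quantity starts at zero, never decreases, and is at most $s(1+\log L)$.

If $x\ne x^*$, Assumption~\ref{A2} implies $\cT(x)\subseteq x\cup x^*$, so $\cT(x)\in\cN_j(x)$ for some $j\in H$. This $j$ is drawn with probability at least $w_j/(p+L)$. When it is drawn, the algorithm moves and $\Phi$ grows by $1/w_j$. Thus $\Phi$ grows by at least $1/(p+L)$ in conditional expectation in each iteration before the hitting time $\tau$ of $x^*$. Summing over iterations gives $\bbE[\tau]\le s(p+L)(1+\log L)$. By Markov's inequality,
\[
\cost_2(L)\le1+4s^2(p+L)(1+\log L).
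\]

In view of~\eqref{eq:s2L}, it remains to prove $\cost_2(L)\ge cs^2p/\log p$.

\medskip\noindent\textit{Step 2: The target.}
Split $[p]$ into classes $S_1$ and $S_2$, each of size at least $\lfloor p/2\rfloor$. Form $z$ by choosing $k=\lfloor s/2\rfloor$ variables uniformly from each class. The set $F=\{x\in\cX\colon|x\cap z|\ge k/2\}$ is a funnel. Independently of $z$, \emph{mark} each saturated model independently with probability $q=48s^{-2}\log p$. Call a saturated model \emph{clean} if $x\cap S_2\subseteq z$, and define
\[
f(x)=\begin{cases}s+1+|x\cap S_2|,&\text{if $x$ is clean and marked},\\ |x\cap S_1|,&\text{otherwise.}\end{cases}
\]

Let $x\notin F$ be saturated. If $x$ is not clean, exchanging a variable in $(x\setminus z)\cap S_2$ for one in $(z\setminus x)\cap S_1$ increases $f$. If $x$ is clean, then $x\setminus z\subseteq S_1$, and at least $(s-k/2)(k/2)\ge s^2/6$ correcting moves bring in a variable from $S_2$. They all lead to clean models, and any of them that leads to a marked model increases $f$. Let $B_x$ be the bad event that none of them does. Given $z$, it has probability at most $e^{-qs^2/6}=p^{-8}$. If no bad event occurs, Lemma~\ref{lm:plant}, with $G=2s$, gives a consistent target of height at most $5s+1\le L$.

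Each bad event depends on at most $p^2$ marks, and each mark affects at most $p^2$ bad events. So, given $z$, Lemma~\ref{lm:lll} applies with $\gamma=2p^{-8}$ and $\Delta=p^4$. Our random target is obtained by drawing $z$ as above and then conditioning the marks on the absence of bad events.

\medskip\noindent\textit{Step 3: Removing the conditioning.}
Let the budget be $M=\lfloor p/(1000q)\rfloor$, which has order $s^2p/\log p$ and is at most $p^3$. Given $z$, the run on the decoy is a decision tree that reads at most $M$ marks. The event that it meets $F$ is a disjoint union of events, each of which specifies at most $M$ marks. By Lemma~\ref{lm:lll}, the conditioning increases the probability of each by a factor of at most $(1-\gamma)^{-p^5}\le2$. By~\eqref{eq:decoy}, it suffices to show that, with unconditioned marks, the run on the decoy meets $F$ with probability at most $1/5+o(1)$.

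\medskip\noindent\textit{Step 4: The run on the decoy.}
We may assume that no model is evaluated twice. To answer an evaluation at a saturated $x$, first reveal its mark. If $x$ is unmarked, the answer does not involve $z$. If it is marked, \emph{probe} the variables in $x\cap S_2$ for membership in $z$, one at a time, stopping at the first non-member. Given the marks and probes revealed so far, $z$ is uniform among the choices that agree with the probes.

Each marked model contributes at most one non-member, and $S_2$ contains $k$ members. The expected number of distinct probed variables is therefore at most $qM+k\le p/1000+s$. This number exceeds $p/100$ with probability at most $1/10+o(1)$.

As long as at most $p/100$ variables have been probed, any $j$ specified unprobed variables all belong to $z$ with conditional probability at most $(2.5k/p)^j$. Taking $j=1$, the first $\lfloor p/100\rfloor$ distinct probes find at most $k/40$ members in expectation. They find $k/4$ or more with probability at most $1/10$.

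Until one of these two exceptional events occurs, a newly evaluated model can lie in $F$ only if it contains at least $k/4$ unprobed members of $z$. This has conditional probability at most $2^s(2s/p)^{k/4}$. Under~\eqref{eq:poly}, $M$ times this bound is $o(1)$. The total probability of meeting $F$ is at most $1/5+o(1)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{th:free}}\label{supp:free}

\begin{proof}
\textit{Step 1: The upper bounds.}
Consider step (ii) of Algorithm~\ref{alg:pool} for any $\cY\subseteq\cX$. By symmetry, a uniform member of $\cY$ is strictly better than each of $j$ other independent uniform members with probability at most $1/(j+1)$. So the expected number of states in $\cY$ that are better than the starting point of the ascent is at most $|\cY|^{1/2}$. This also bounds the expected number of moves, and the expected cost of the step is $O(sp|\cY|^{1/2})$. Taking $\cY=\cX$ and using $|\cX|\le(ep/s)^s$, we obtain
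\begin{equation}\label{eq:aldous}
\cost_1(\infty)=O\big(sp\,(ep/s)^{s/2}\big).
\end{equation}

Now run Algorithm~\ref{alg:pool} under Assumption~\ref{A2}. The state $x^*$ is never removed from $V$, and it is the only state that can be returned. In each iteration, $|\cY|\le\sum_{i\le s}\binom{rs}{i}\le(er)^s$. A neighbor of $x$ that is closer to $z_i$ is a subset of $x\cup z_i$, so it lies in $\cY$. Hence the state $x$ found in step (ii) refutes each of $z_1,\dots,z_r$.

Let $\theta=e^{-s}/2$, and call an iteration \emph{productive} if its state $x$ refutes at least a fraction $\theta$ of $V$. A fixed state that refutes a smaller fraction refutes all of $z_1,\dots,z_r$ with probability at most $\theta^r$. Since $|\cX|\,\theta^r\le e^{rs}\theta^r\le1/2$, each iteration is productive with conditional probability at least $1/2$. After $j$ productive iterations that do not return, we have $1\le|V|\le e^{rs-\theta j}$, so $j\le2rse^s$. The expected number of iterations is therefore at most $4rse^s+2$. Each has conditional expected cost $O(sp(er)^{s/2})$, and Markov's inequality gives~\eqref{eq:free}.

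In Steps 2--5, we assume the asymptotic conditions of the theorem, write $\Lambda=\log(p/s)$, and fix $\eta\in(0,1/4)$. Then $\Lambda\to\infty$, $s\to\infty$ and $\log p=o(s\log\Lambda)$. The asymptotic upper bounds follow from~\eqref{eq:aldous} and~\eqref{eq:free}.

\medskip\noindent\textit{Step 2: The lower bound under Assumption~\ref{A1}.}
Use the target~\eqref{eq:path} with
\[
J=\lfloor(1-\eta)s\rfloor,\qquad M=\lfloor(p/s)^{(1/2-\eta)s}\rfloor,\qquad N=MJ+1.
\]
Then $D\ge\eta sp/2$ and $\delta\le\{2s/(\eta p)\}^J$. An algorithm with $M$ evaluations uses fewer than $N/J$ rounds. By Lemma~\ref{lm:walk}(i), it succeeds with probability at most $MN\delta\le(p/s)^{-(\eta-o(1))s}=o(1)$. As $\eta$ is arbitrary, the formula for $\cost_1(\infty)$ follows.

\medskip\noindent\textit{Step 3: The target under Assumption~\ref{A2}.}
Set
\[
n=\left\lfloor\frac{\Lambda}{\log^2\Lambda}\right\rfloor,\quad k=\left\lfloor\frac sn\right\rfloor,\quad d=\left\lfloor\frac{(1-2\eta)s}{n}\right\rfloor,\quad m=\lfloor\eta s\rfloor,\quad q=3s\log p\,\binom md^{-1},
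\]
and let $M=\lfloor\Lambda^{(1/2-2\eta)s}\rfloor$ and $N=nM+1$. Eventually $\Lambda\le\log p\le s\log\Lambda$, so $s/n\ge\log\Lambda\to\infty$ and $\log p\le s^2$. We also eventually have $N\le p^s$ and
\begin{equation}\label{eq:room}
(n-1)d+m+k\le s.
\end{equation}

We first estimate $\rho=2^sq^{n-1}$. Since $n\log s=n\log n+n\log(s/n)\le2s$, we have $n\log(3s\log p)=O(s)$. Further, $\binom md\ge(m/d)^d$, $(n-1)d\sim(1-2\eta)s$ and $\log(m/d)\sim\log\Lambda$. Therefore
\begin{equation}\label{eq:rho}
\log\rho\le-(1-2\eta-o(1))\,s\log\Lambda.
\end{equation}
In particular, $q<1$.

Partition $[p]$ into classes $S_1,\dots,S_n$ of size at least $\lfloor p/n\rfloor$, and extend the indices periodically by $S_{i+n}=S_i$. Form $z$ by choosing $k$ variables uniformly from each class. For each $i\in[N]$, declare each $d$-subset of $S_i$ to be an \emph{$i$-key} with probability $q$, independently of everything else. For $0\le i\le N$, say that a saturated model \emph{passes test $i$} if it contains a $j$-key for every $j\ge1$ with $i-n+2\le j\le i$. Every saturated model passes test $0$. Let $\ell(x)$ be the largest test that $x$ passes, and define
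\[
f(x)=(s+1)\,\ell(x)+|x\cap S_{\ell(x)+1}|.
\]
Let $F=F_1\cup F_2$, where $F_1=\{x\in\cX\colon|x\cap z|\ge k\}$ and $F_2$ is the set of saturated models with $\ell(x)=N$.

\medskip\noindent\textit{Step 4: Consistency.}
Let $A$ be the event that, for every $i\in[N]$, every $m$-subset of $S_i$ contains an $i$-key. By the choice of $q$,
\[
\bbP(A^c)\le Np^m\exp\left\{-q\binom md\right\}\le p^{-s}.
\]
We check the conditions of Lemma~\ref{lm:plant} on $A$. The set $F_1$ contains every model $x\supseteq z$, and correcting moves do not leave it. Let $x\notin F_1$ be saturated, and put $i=\ell(x)$. Choose keys in $x$ that witness test $i$. Together they contain at most $(n-1)d$ variables.

Suppose $i=N$. By~\eqref{eq:room}, some variable in $x$ lies outside both $z$ and the chosen keys. Exchanging it for a variable in $z\setminus x$ is a correcting move that stays in $F_2$. Hence $F$ is a funnel.

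Suppose $i<N$. Then $|x\cap S_{i+1}|<m$, since otherwise $x$ would contain an $(i+1)$-key and pass test $i+1$. By~\eqref{eq:room}, some variable in $x$ lies outside $z$, outside $S_{i+1}$ and outside the chosen keys. Since $|x\cap z|<k$, some variable in $z\cap S_{i+1}$ is missing from $x$. Exchange the former for the latter. The new model still passes test $i$ and has one more variable in $S_{i+1}$, so $f$ increases whether or not $\ell$ does. Lemma~\ref{lm:plant} thus gives a consistent target on $A$.

\medskip\noindent\textit{Step 5: The run on the decoy.}
We do not condition on $A$ in this step. Consider an algorithm with at most $M$ evaluations. The decoy is independent of $z$, and any $k$ specified variables all belong to $z$ with probability at most $(k/\lfloor p/n\rfloor)^k\le(2s/p)^k$. The run therefore meets $F_1$ with probability at most
\[
M\binom sk\left(\frac{2s}p\right)^k\le M\left(\frac{4ens}{p}\right)^k=M\exp\{-(1+o(1))\,s\log^2\Lambda\}=o(1).
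\]

For $i\ge n$, test $i$ requires $n-1$ keys from distinct classes. A fixed saturated model $x$ contains at most $\prod_a2^{|x\cap S_a|}=2^s$ choices of a $d$-subset from each of these classes. It thus passes the test with probability at most $\rho$.

Consider a modified run in which the $j$-th evaluation is answered using only the tests $0,\dots,jn$. The $j$-th model evaluated in this run depends only on the keys with index at most $(j-1)n$. The tests $i>jn$ involve only keys with larger indices. Hence this model passes some test $i>jn$ with probability at most $N\rho$. If that happens for no $j$, the modified run is the run on the decoy, and it does not meet $F_2$ because $Mn<N$. By~\eqref{eq:rho}, the probability of meeting $F_2$ is at most
\[
MN\rho\le2nM^2\rho\le\Lambda^{-(2\eta-o(1))s}=o(1).
\]
If the algorithm found the mode, then by~\eqref{eq:decoy} the run on the decoy would meet $F$ with probability at least $\bbP(A)/2$, a contradiction. As $\eta$ is arbitrary, the formula for $\cost_2(\infty)$ follows.

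\medskip\noindent\textit{Step 6: The polynomial threshold.}
If $s=O(\log p/\log\log p)$, the bound~\eqref{eq:free} is polynomial in $p$. Otherwise, $s\log\log p/\log p\to\infty$ along a subsequence. For $s=o(p)$, this implies $s\log\Lambda/\log p\to\infty$ along that subsequence, because $\log\Lambda\ge\log\log p-\log2$ when $s\le\sqrt p$, and $s/\log p\to\infty$ when $s>\sqrt p$. The formula for $\cost_2(\infty)$ then shows that it exceeds every polynomial in $p$.
\end{proof}

\end{document}
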